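\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ul}{\underline}
\newcommand{\passk}{\text{Pass@}k}
\newcommand{\looauc}{\mathrm{LOO\text{-}AUC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Bin}{Bin}

\title{How Good Must the Tests Be? Sharp Thresholds and\\
Exact Pass@$k$ Exponents for Code Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

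\begin{document}
\maketitle

\begin{abstract}
When an LLM writes both the candidate programs and their tests, the worth of each test has to be inferred from the pass matrix.
\citet{sun2026aces} showed that a leave-one-out AUC score recovers each test's discriminative power in expectation, provided the average power $\bar\delta$ of the $m$ tests exceeds $2\sqrt{\ln 2/m}$.
We strengthen both the hypothesis and the conclusion.
First, their score has the right expected sign as soon as $\bar\delta\ge 7/(6m)$, and the constant $7/6$ is optimal.
Second, we pass from expectations to the weights and the list that are actually computed.
We introduce \textbf{USC} (\textbf{U}-centered \textbf{S}hrinkage \textbf{C}onsensus), whose weights attain the largest signal-to-noise ratio $K$ that can be guaranteed from $n$ candidates.
When each class holds a constant fraction of the candidates and $K\gg\ln n$, its top-$k$ list fails with probability at most $\exp(-(2-o(1))\min\{kK,\Omega\})$, where $\Omega\asymp nm\bar\delta^2\to\infty$.
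For pools of weak tests we determine the exact minimax exponent of Pass@$k$, for every fixed $k$ and every ratio $m/n$.
Its form depends on the parity of $k$, and it is attained by a list drawn from both ends of the ranking.
For stronger tests with pass rates bounded away from $0$ and $1$, a log-odds variant matches the exponent of an oracle that knows every pass rate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A common way to improve LLM code generation is to sample many programs, sample many tests, and keep the programs that do well on the tests~\citep{chen2023codet}.
Some generated tests are wrong, and some favor wrong programs.
A selector must therefore decide which tests to trust without seeing any correctness label.

\citet{sun2026aces} study this problem through the \emph{discriminative power} $\delta_j$ of test $j$, the gap between its pass rates on correct and on incorrect code.
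Their main theorem concerns a score $q_j$ built from a leave-one-out AUC (LOO-AUC).
If $\bar\delta>2\sqrt{\ln2/m}$, then $\E[q_j]$ is a positive multiple of $\delta_j$, and the multiples become equal as $\sqrt m\,\bar\delta\to\infty$.
The \emph{expected} scores thus approximate the oracle weights.
This leaves three matters open.
The assumption is not known to be needed.
The result does not cover the weights that are actually used, which are noisy and depend on the rows they score.
And there is no lower bound against which to judge the resulting Pass@$k$.
Results on crowdsourcing and mixture models~\citep{jaffe2015,gao2016,ndaoud2022,lyu2025} do not settle the optimal Pass@$k$ either, because they measure parameter error or the fraction of mislabeled items.

What limits a selector that sees only the pass matrix?
We find two separate obstacles.
The selector must learn a direction that splits the candidates into two groups, and it must decide which group is the correct one.
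The first task is governed by a \emph{learnable signal} $K$.
The second is governed by an \emph{orientation signal} $\Omega$, to which all $n$ candidates contribute.
Selection is also easier than classification.
A wrong program is misclassified once it moves halfway toward the correct group, but it reaches the top of the list only if it moves the whole way, and a list fails only if $k$ programs do so together.
When orientation is in doubt, some of the $k$ slots are better spent on the opposite group.

We make these statements exact in the model of \citet{sun2026aces}:
\begin{itemize}
\item \textbf{The sharp assumption.} Their sign guarantee holds under $\bar\delta\ge7/(6m)$ and under no smaller constant. Near-oracle expected weights need only $m\bar\delta\to\infty$ (Theorem~\ref{thm:threshold}).
\item \textbf{Recovery from finite data.} The USC weights reach signal-to-noise ratio $(1-\varepsilon)K$ with probability $1-Ce^{-cnK}$ (Theorem~\ref{thm:weights}), and no rule can guarantee more than $K$ (Theorem~\ref{thm:minimax}). For $K\gg\ln n$, their sign is right once $\bar\delta\gg1/\sqrt{nm}$.
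\item \textbf{Optimal Pass@$k$.} We prove an end-to-end bound (Theorem~\ref{thm:topk}), identify the exact minimax exponent (Theorem~\ref{thm:minimax}), and give conditions under which unknown test quality costs nothing in the exponent (Theorem~\ref{thm:oracle}).
\end{itemize}

\section{Theoretical Foundations}
\label{sec:prelim}

We recall the model, find the exact condition behind LOO-AUC weighting, and define the two quantities that control selection.

\subsection{Problem Setup}

There are $n$ codes with fixed, unknown labels $y\in\{0,1\}^n$, and there are $m$ tests.
The pass matrix $B\in\{0,1\}^{n\times m}$ has independent entries.
The entry $B_{ij}$ has mean $\alpha_j$ if code $i$ is correct ($y_i=1$) and mean $\beta_j$ otherwise.
We call $(y,\alpha,\beta)$ an \emph{instance}.
Write $n^+$ and $n^-$ for the class sizes, and put
\[
\pi=n^+/n,\qquad \delta=\alpha-\beta,\qquad \bar\delta=\frac1m\sum_j\delta_j .
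\]
A \emph{selector} maps $B$, possibly at random, to a set of $k$ codes.
Its $\passk$ is the probability that this set contains a correct code.

A weight vector $w\in\R^m$ has signal-to-noise ratio $R(w)=\ip{w}{\delta}^2/\|w\|^2$, with $R(0)=0$.
The maximum is $R^*=\sum_{j:\delta_j>0}\delta_j^2$ over non-negative $w$ with $\ip w\delta>0$, and it is $\|\delta\|^2\ge R^*$ over all $w$.
For \emph{fixed} weights with $\ip w\delta>0$, \citet{sun2026aces} show that the top $k$ codes under the scores $Bw$ satisfy
\begin{equation}\label{eq:old}
1-\passk\;\le\;\frac{n^-}{k}\,e^{-R(w)/2}.
\end{equation}

\subsection{The Sharp Threshold for LOO-AUC}

Let $S_i^{(-j)}=\sum_{l\ne j}B_{il}$, and let $\looauc_j$ be the empirical AUC of the scores $S^{(-j)}$ against the labels $B_{:,j}$.
Let $\hat p_j$ be the fraction of codes passing test $j$.
The quality score of \citet{sun2026aces} is
\[
q_j=\bigl(\looauc_j-\tfrac12\bigr)\,\hat p_j(1-\hat p_j),
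\]
with $q_j=0$ for a constant column.
Let $A^{(-j)}$ be the probability that $S^{(-j)}$ ranks a given correct code above a given incorrect one.
Ties count one half in both AUCs.

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Let $0<n^+<n$ and $a_j=A^{(-j)}-\frac12$. Then $\E[q_j]=\pi(1-\pi)\,a_j\,\delta_j$, and the following hold.
\begin{itemize}
\item[(a)] If $m\bar\delta\ge7/6$, then $a_j>0$ for all $j$. Hence $\E[q_j]$ has the sign of $\delta_j$.
\item[(b)] If $\theta:=(m\bar\delta-7/6)^{-1}\in(0,1)$, then $\min_ja_j/\max_ja_j\ge\bigl(\frac{1-\theta}{1+\theta}\bigr)^2$. The weights $\bar w_j=\max(0,\E[q_j])$ satisfy $R(\bar w)\ge(1-8\theta)R^*$.
\item[(c)] For every $c<7/6$ and all large $m$, some instance with $m\bar\delta\ge c$ has $\delta_1=1$ and $\E[q_1]<0$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:threshold} gives the proof.
The identity for $\E[q_j]$ is due to \citet{sun2026aces}, and parts (a)--(c) are the improvement.
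Their assumption reads $m\bar\delta>2\sqrt{m\ln2}$, which is stronger than ours for every $m$.
At $m=500$, the size used in their experiments, the required average power falls from about $0.074$ to about $0.0023$.

\subsection{Learnable Signal and Orientation Signal}

Theorem~\ref{thm:threshold} still describes expectations.
With $n$ codes, each $\delta_j$ is seen through noise of order $n^{-1/2}$, and this noise accumulates over the $m$ tests.

\begin{definition}[The Two Signals]\label{def:signals}
Put $N=n\pi(1-\pi)$, $\nu=m/(4N)$, $R_0=m\bar\delta^2$ and $R_1=\|\delta\|^2-R_0$.
The \emph{learnable signal} and the \emph{orientation signal} are
\begin{equation}\label{eq:K}
K=R_0+\frac{R_1^2}{R_1+\nu}=\|\delta\|^2-\frac{R_1\nu}{R_1+\nu},
\qquad\qquad \Omega=NR_0 .
\end{equation}
\end{definition}

Here $R_0$ is the signal-to-noise ratio of majority voting, which requires no learning.
The remainder $R_1$ comes from differences between tests, and only part of it can be learned.
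We always have $R_0\le K\le\|\delta\|^2$, and $K\sim\|\delta\|^2$ when $\|\delta\|^2\gg m/N$.

\begin{assumption}\label{asm}
The list size $k$ and a constant $\pi_0\in(0,\frac12)$ are fixed, and $\pi\in[\pi_0,1-\pi_0]$.
Moreover $n\to\infty$ and $K/\ln n\to\infty$.
\end{assumption}

No relation between $m$ and $n$ is imposed, and pass rates may equal $0$ or $1$.
The scale $\ln n$ is also where Eq.~\eqref{eq:old} starts to be informative.

\section{USC: U-Centered Shrinkage Consensus}
\label{sec:method}

USC compares codes with one another and splits them into two groups.
Its three variants differ only in how they turn this split into a list.

\subsection{USC-T: Learned Weights and the Top-$k$ List}

Let $\Pi_0=\one\one^\top/m$ and $\Pi_1=I-\Pi_0$.
For a symmetric $n\times n$ matrix $S$ with $r_i=\sum_{l\ne i}S_{il}$, the \emph{U-centered} matrix $\U(S)$ of \citet{szekely2014} has zero diagonal and off-diagonal entries
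\begin{equation}\label{eq:U}
\U(S)_{il}=S_{il}-\frac{r_i+r_l}{n-2}+\frac{\sum_{i'}r_{i'}}{(n-1)(n-2)} .
\end{equation}
Applied to a Gram matrix of the codes, it removes each code's agreement with itself and the overall difficulty of each test.
USC has four steps.
\begin{enumerate}
\item \emph{Shrink.} Set $G_g=\U(B\Pi_gB^\top)$ for $g=0,1$. With $\|\cdot\|$ the operator norm, set
\[
\hat\lambda=\frac{\|G_1\|}{\|G_1\|+m/4},\qquad G=G_0+\hat\lambda G_1 .
\]
\item \emph{Split.} Let $u$ be a unit eigenvector for the largest eigenvalue of $G$. Start from $\hat y_i=\one[u_i>0]$ and apply the simultaneous update $\hat y_i\leftarrow\one[(G\hat y)_i>0]$ a total of $\lfloor\log_2n\rfloor+1$ times.
\item \emph{Orient.} Let $\hat z$ be $\hat y$ minus its mean, and let $Z=\hat z^\top B\one/(\|\hat z\|\sqrt m)$. If $Z<0$, replace $(\hat y,\hat z,Z)$ by $(\one-\hat y,-\hat z,-Z)$.
\item \emph{Score.} Output test weights $\hat w=(\Pi_0+\hat\lambda\Pi_1)B^\top\hat z/\|\hat z\|^2$ and code scores $s=G\hat y$.
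\end{enumerate}
If $\hat z=0$ the output is arbitrary.
The weight $\hat w_j$ is the pass-rate gap of test $j$ between the two groups, shrunk toward the average gap.
The procedure has no tuning parameter and runs in polynomial time.

\begin{theorem}[USC Recovers Discriminative Power]\label{thm:weights}
For every $\varepsilon\in(0,1)$ and $\pi_0\in(0,\frac12)$ there are $C,c>0$ with the following property.
If $\pi\in[\pi_0,1-\pi_0]$ and $n,K\ge C$, then with probability at least $1-Ce^{-cnK}$ there is a sign $\sigma$ such that
\[
\|\sigma\hat w-\delta\|^2\le\|\delta\|^2-(1-\varepsilon)K
\qquad\text{and}\qquad R(\hat w)\ge(1-\varepsilon)K .
\]
If Assumption~\ref{asm} holds, $\bar\delta>0$ and $\Omega\to\infty$, then $\sigma=1$ with probability tending to one.
\end{theorem}

The selector \emph{USC-T} returns the $k$ codes with the largest scores $s_i$.

\begin{theorem}[End-to-End Pass@$k$ Bound]\label{thm:topk}
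Let Assumption~\ref{asm} hold.
\begin{itemize}
\item[(a)] If $\bar\delta>0$ and $\Omega\to\infty$, then USC-T satisfies
$1-\passk\le\exp\bigl(-(2-o(1))\min\{kK,\Omega\}\bigr)$.
\item[(b)] For $k\ge2$ and $\bar\delta$ of any size or sign, a list containing the $\lfloor k/2\rfloor$ highest and the $\lfloor k/2\rfloor$ lowest scoring codes satisfies
$1-\passk\le\exp\bigl(-(2-o(1))\lfloor k/2\rfloor K\bigr)$.
\end{itemize}
\end{theorem}

Both theorems are proved in Appendices~\ref{app:weights} and~\ref{app:topk}.

\subsection{USC-H: Hedging and the Exact Exponent}

The two parts of Theorem~\ref{thm:topk} are the extremes of a trade-off.
To find its optimum, fix $\ul\delta\ge0$ and $\ul R\ge m\ul\delta^2$, and consider the class of instances
\[
\Theta=\bigl\{(y,\alpha,\beta):\ \pi\in[\pi_0,1-\pi_0],\ \ \|\delta\|^2\ge\ul R,\ \ \bar\delta\ge\ul\delta\bigr\}.
\]
Let $\ul K$ and $\ul\Omega$ be the values of Eq.~\eqref{eq:K} at $\pi=\pi_0$, $\|\delta\|^2=\ul R$ and $\bar\delta=\ul\delta$.
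With $x_+=\max(x,0)$ and $0/0=0$, define
\begin{equation}\label{eq:H}
H_k=\begin{cases}
\min\Bigl\{k\ul K,\ \ \dfrac{k-1}{2}\,\ul K+\ul\Omega\Bigr\}, & k\text{ odd},\\[3mm]
\min\Bigl\{k\ul K,\ \ \dfrac k2\,\ul K+\dfrac{(4\ul\Omega-\ul K)_+^2}{16\,\ul\Omega}\Bigr\}, & k\text{ even}.
\end{cases}
\end{equation}
For $x\in\R$, let $a(x)$ be the least integer $a\ge0$ with $a\ul K+(\sqrt{\ul\Omega}-x)_+^2\ge H_k$.
The selector \emph{USC-H} returns the $a(Z)$ highest and the $a(-Z)$ lowest scoring codes.
We will show that $a(Z)+a(-Z)\le k$; spare slots are filled arbitrarily.

\begin{theorem}[Exact Minimax Exponent]\label{thm:minimax}
Fix $k$ and $\pi_0\in(0,\frac12)$. Let $n\to\infty$, $\ul K/\ln n\to\infty$ and $\ul R/m\to0$.
\begin{itemize}
\item[(a)] If $k\ge2$, or if $k=1$ and $\ul\Omega\to\infty$, then
\[
\inf_{\text{selectors}}\ \sup_{\Theta}\ (1-\passk)\;=\;\exp\bigl(-(2+o(1))\,H_k\bigr),
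\]
and USC-H attains this value. If $k=1$ and $\ul\Omega$ is bounded, the left side is bounded away from zero.
\item[(b)] For every rule $w=w(B)$ and every $\varepsilon>0$, \ $\inf_\Theta\Pr\bigl(R(w)\ge(1+\varepsilon)\ul K\bigr)\to0$.
\end{itemize}
\end{theorem}

The upper bound is proved in Appendix~\ref{app:hedge} and the lower bounds in Appendix~\ref{app:lower}.
The condition $\ul R/m\to0$ says that the class includes pools of weak tests, and only the lower bounds use it.
Part (b) shows that the constant in Theorem~\ref{thm:weights} cannot be improved.

\subsection{USC-L: Log-Odds Weights for Strong Tests}

When tests are strong, $\delta_j$ alone no longer determines their value.
Suppose all pass rates lie in $[\kappa,1-\kappa]$ for a known constant $\kappa>0$.
Let $\varphi(x)$ be the logit of $x$ after clipping to this interval.
Let $\hat\alpha$ and $\hat\beta$ be the mean rows of the groups $\hat y_i=1$ and $\hat y_i=0$.
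The selector \emph{USC-L} returns the top $k$ codes under the weights $\hat\ell=\varphi(\hat\alpha)-\varphi(\hat\beta)$.
Put
\[
D=\sum_j\Bigl(\alpha_j\ln\frac{\alpha_j}{\beta_j}+(1-\alpha_j)\ln\frac{1-\alpha_j}{1-\beta_j}\Bigr).
\]

\begin{theorem}[Matching the Oracle]\label{thm:oracle}
Let Assumption~\ref{asm} hold, with all pass rates in $[\kappa,1-\kappa]$.
Suppose that $n\|\delta\|^2/m\to\infty$, $\bar\delta>0$ and $2\Omega\ge kD$.
Then USC-L satisfies $1-\passk\le e^{-(1-o(1))kD}$.
Conversely, every selector, even one that knows $\alpha$ and $\beta$, has $1-\passk\ge e^{-(1+o(1))kD}$ for some labels with $\pi\in[\pi_0,1-\pi_0]$.
\end{theorem}

Appendix~\ref{app:oracle} gives the proof.
All the conditions on the signal hold when $\bar\delta$ is bounded below by a positive constant and $m\gg\ln n$.

\section{Analysis}
\label{sec:analysis}

\textbf{Size of the improvement.}
Suppose $\|\delta\|^2\gg m/n$ and $\Omega\ge kK$.
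The second condition holds once $\bar\delta$ is at least $\sqrt{k/N}$ times the root mean square of the $\delta_j$.
Then USC-T has exponent at least $(2-o(1))k\|\delta\|^2$ with learned weights.
Equation~\eqref{eq:old} gives the exponent $R^*/2\le\|\delta\|^2/2$, and only for oracle weights.
The guaranteed exponent is therefore larger by an asymptotic factor of at least $4k$.

\textbf{An example outside the earlier assumption.}
Take $n=m$ even and $\delta_j=m^{-2/3}+(-1)^jm^{-1/4}$.
Half of the tests are misleading, and $m\bar\delta^2\to0$.
The assumption of \citet{sun2026aces} fails, and Eq.~\eqref{eq:old} is vacuous for majority voting.
Yet $m\bar\delta\to\infty$, so Theorem~\ref{thm:threshold} applies.
Also $K\sim\sqrt m$ and $\Omega\asymp m^{2/3}$, so USC-T fails with probability at most $\exp(-(2-o(1))k\sqrt m)$.

\textbf{Scope.}
Our results are theoretical, and we report no experiments.
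They keep the conditional independence of the original model, which real test suites can violate.
Except for Theorem~\ref{thm:threshold}, they need both classes to be a constant fraction of the pool, and the exponents are asymptotic.
USC-H needs $\ul K$ and $\ul\Omega$ as inputs.
USC-T needs no inputs, and it is already minimax optimal when $k=1$ or $\ul\Omega\ge k\ul K$.

\section{Related Work}
\label{sec:related}

\textbf{Selection with unreliable tests and verifiers.}
The closest work is \citet{sun2026aces}, from which we take the model, the score $q_j$ and the ratio $R(w)$.
CodeT~\citep{chen2023codet} ranks groups of codes that pass the same tests.
$\mathcal B^4$~\citep{chen2024b4} approximates a Bayesian selection rule, and \citet{menet2026} analyze selection rules as estimators of correctness.
FUSE~\citep{lee2026fuse} combines verifiers without labels by building on the moment estimators of \citet{parisi2014} and \citet{jaffe2015}, which are consistent for the pass rates as $n\to\infty$.
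We know of no earlier work that identifies the optimal Pass@$k$ exponent.

\textbf{Crowdsourcing and mixtures.}
The model is that of \citet{dawid1979}.
\citet{gao2016} and \citet{lyu2025} obtain sharp exponents for the fraction of mislabeled items.
For pass rates near $1/2$, these exponents are asymptotic to $\|\delta\|^2/2$.
For symmetric Gaussian mixtures in any dimension, \citet{ndaoud2022} finds the exponent $\frac12\|\delta\|^4/(\|\delta\|^2+m/n)$ in our units, with labels scored up to a global flip.
This equals $K/2$ when $\pi=1/2$ and $\bar\delta=0$.
Step~2 of USC adapts his spectral method and Lloyd iteration on a Gram matrix with deleted diagonal, and our lower bound borrows his use of a Gaussian prior.
Shrinking toward the mean is the classical empirical Bayes estimator~\citep{efron1973}.
What is new here is the treatment of the list loss.
It requires the joint tail of $k$ scores and the orientation statistic, together with a lower bound that moves $k$ rows and the orientation at once.

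\textbf{Sums of Bernoulli variables.}
Theorem~\ref{thm:threshold} rests on a comparison between the mean and the median of a Bernoulli sum, with ties split evenly.
Its proof follows the extremal method of \citet{hoeffding1956} and the link to Ramanujan's equation used by \citet{jogdeo1968}.
For Poisson variables, the asymptotic value of the constant agrees with \citet{coeurjolly2020}.

\section{Conclusion}
\label{sec:conclusion}

Expected LOO-AUC scores separate informative from misleading tests whenever the total discriminative power reaches $7/6$, and no smaller total suffices.
With finitely many candidates, the best guaranteed Pass@$k$ is set by the learnable signal and the orientation signal through Eq.~\eqref{eq:H}, and a polynomial-time rule attains it.
The exponent remains open for dependent tests, for rare correct codes, and for $K=O(\ln n)$.

\appendix

\section{Proofs and Theoretical Details}

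\subsection{Proof Preliminaries}

\paragraph{Notation.}
Norms are Euclidean for vectors and operator norms for matrices, and $\|\cdot\|_F$ is the Frobenius norm.
A matrix is \emph{hollow} if its diagonal is zero.
The constants $C,c>0$ may change from line to line and depend only on fixed parameters such as $\pi_0$ and $k$.

\paragraph{Standard tools.}
The first four facts can be found in \citet{vershynin2018}.
\begin{itemize}
\item \emph{Hoeffding.} A sum of independent centered variables with ranges of lengths $l_i$ is at least $t\ge0$ with probability at most $\exp(-2t^2/\sum l_i^2)$.
\item \emph{Hanson--Wright.} Let $X$ have independent centered coordinates of sub-Gaussian norm $O(1)$. Then $|X^\top SX-\E X^\top SX|\le C(\|S\|_F\sqrt x+\|S\|x)$ with probability at least $1-2e^{-x}$.
\item \emph{Bernstein.} A sum of squares of $m$ independent variables of sub-Gaussian norm $O(1)$ is within $C(\sqrt{mx}+x)$ of its mean with probability at least $1-2e^{-x}$.
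\item \emph{Nets and Davis--Kahan.} There is a set of at most $9^n$ unit vectors $v\in\R^n$ over which $\|S\|\le2\max|v^\top Sv|$ for all symmetric $S$ and $\|h\|\le2\max|\ip vh|$ for all $h$. If $u^*$ is a unit vector, $\mu>0$ and $W$ is symmetric, then a top unit eigenvector of $\mu u^*u^{*\top}+W$ is within $C\|W\|/\mu$ of $u^*$ or $-u^*$.
\item \emph{\citet{brascamp1976}.} A density $e^{-f}$ on an interval with $f''\ge\mu>0$ has variance at most $1/\mu$.
\item \emph{Ramanujan's equation}~\citep{flajolet1995}. For an integer $r\ge1$, define $\vartheta_r$ by $e^r/2=\sum_{i<r}r^i/i!+\vartheta_rr^r/r!$. Then $\vartheta_r=\frac13+\frac4{135(r+\kappa_r)}$ with $\kappa_r\in[\frac2{21},\frac8{45}]$.
\end{itemize}
We also use the elementary change of measure
\begin{equation}\label{eq:com}
P(F)\ge e^{-x}\,Q\bigl(F\cap\{\ln(dQ/dP)\le x\}\bigr).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:threshold} (Sharp Threshold)}
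\label{app:threshold}

\begin{lemma}\label{lem:median}
Let $Y$ be a finite sum of independent Bernoulli variables, and let $r$ be an integer with $\E Y\ge r+\frac16$. Then
\[
\E\sgn(Y-r)>\bigl(\E Y-r-\tfrac16\bigr)\Pr(Y=r).
\]
\end{lemma}

\begin{proof}
The case $r<0$ is trivial, so let $r\ge0$.

\textbf{Step I: Poisson variables.}
Put $f_r(\mu)=\E\sgn(\mathrm{Poi}(\mu)-r)$.
Clearly $f_0(1/6)>0$.
For $r\ge1$, let $h=e^{-r}r^r/r!$.
Ramanujan's equation gives $f_r(r)=-(1-2\vartheta_r)h\ge-(\frac13-\frac4{135r})h$.
The derivative $f_r'(\mu)$ is the Poisson mass of $\{r-1,r\}$.
Hence, for $0\le u\le\frac16$,
\begin{equation}\label{eq:deriv}
2h\;\ge\; f_r'(r+u)=h\,e^{-u}\Bigl(1+\frac ur\Bigr)^r\Bigl(1+\frac r{r+u}\Bigr)\;\ge\;2h\Bigl(1-\frac{u+u^2}{2r}\Bigr).
\end{equation}
Integrating gives $f_r(r+\frac16)\ge\frac hr(\frac4{135}-\frac5{324})>0$.

\textbf{Step II: Mean exactly $r+\frac16$.}
Pad the sum with zeros so that it has $M$ terms.
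Among vectors $p\in[0,1]^M$ of success probabilities with sum $r+\frac16$, take a minimizer of $\E\sgn(Y-r)$ with the least $\|p\|$.
Fix all coordinates but two, say $p_1$ and $p_2$, and fix $p_1+p_2$.
If $Y'$ is the sum of the other variables, the objective is a constant plus $p_1p_2\Delta$, where
\[
\Delta=\Pr(Y'=r-2)-\Pr(Y'=r).
\]
If $p_1\ne p_2$, then $\Delta>0$, since otherwise averaging them would contradict the choice of $p$.
They cannot then both lie in $(0,1)$, since moving them apart would lower the objective.

So $p$ has $s$ ones, $l\ge1$ coordinates equal to some $\rho\in(0,1)$, and possibly some zeros.
With $r'=r-s$ we have $l\rho=r'+\frac16$, so $0\le r'\le l-1$.
Suppose there is a zero, and pair it with a coordinate $\rho$.
Then $Y'=s+\Bin(l-1,\rho)$.
If $r'\le1$, then $\Delta<0$.
If $r'\ge2$, then $\rho/(1-\rho)>r'/(l-r')$ gives
\[
\frac{\Pr(Y'=r)}{\Pr(Y'=r-2)}=\frac{(l-r')(l-r'+1)}{r'(r'-1)}\cdot\frac{\rho^2}{(1-\rho)^2}>1,
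\]
so again $\Delta<0$.
This contradicts $\Delta>0$, so there are no zeros and $l=M-s$.
Letting $M\to\infty$, the original sum satisfies $\E\sgn(Y-r)\ge\min_{0\le r'\le r}f_{r'}(r'+\frac16)>0$.

\textbf{Step III: Larger means.}
The support of $Y$ is an interval of integers.
If $\Pr(Y=r)=0$, then $Y>r$ surely and we are done.
Otherwise tilt the law of $Y$ by $e^{tY}$ with $t\le0$.
The summands stay independent, with means $p_i(t)$.
The mean $\mu(t)$ of $Y$ is increasing and equals $r+\frac16$ at some $t_0\le0$.
Write $Y^{(i)}$ for the sum without term $i$. Then
\[
\frac d{dt}\E_t\sgn(Y-r)=\sum_ip_i(t)(1-p_i(t))\,{\Pr}_t\bigl(Y^{(i)}\in\{r-1,r\}\bigr)\ge\mu'(t)\,{\Pr}_t(Y=r).
\]
On $[t_0,0]$ we have $\frac d{dt}\ln\Pr_t(Y=r)=r-\mu(t)<0$, so $\Pr_t(Y=r)\ge\Pr(Y=r)$.
Integrate over $[t_0,0]$ and apply Step~II at $t_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
By the definition of the empirical AUC,
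\[
q_j=\frac1{2n^2}\sum_{i<i'}(B_{ij}-B_{i'j})\sgn\bigl(S_i^{(-j)}-S_{i'}^{(-j)}\bigr).
\]
The two factors in each term are independent.
A pair from the same class has mean $0$, and each of the $n^+n^-$ other pairs has mean $2a_j\delta_j$.
This gives the identity.

(a) Let $X$ be the number of tests passed by a correct code minus the number passed by an incorrect code.
Let $X_j$ be the same difference without test $j$, so that $2a_j=\E\sgn X_j$.
Then $X_j+m-1$ is a sum of independent Bernoulli variables, and $\E X_j=m\bar\delta-\delta_j\ge\frac16$.
Lemma~\ref{lem:median} gives $a_j>0$.

(b) Put $2a=\E\sgn X$.
Since $|X-X_j|\le1$, we have $|\sgn X-\sgn X_j|\le\one[X=0]+\one[X_j=0]$.
Lemma~\ref{lem:median} gives $\Pr(X=0)\le2a\theta$ and $\Pr(X_j=0)\le2a_j\theta$.
Hence $|a-a_j|\le\theta(a+a_j)$, that is, $\frac{1-\theta}{1+\theta}\le a_j/a\le\frac{1+\theta}{1-\theta}$.
With sums over $\{j:\delta_j>0\}$,
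\[
R(\bar w)=\frac{(\sum a_j\delta_j^2)^2}{\sum a_j^2\delta_j^2}\ge\Bigl(\frac{1-\theta}{1+\theta}\Bigr)^4R^*\ge(1-8\theta)R^* .
\]

(c) Choose $u\in(0,\frac16)$ with $1+u\ge c$.
By Eq.~\eqref{eq:deriv}, $f_r(r+u)\le(2u-1+2\vartheta_r)h$, which is negative for some large $r$.
Let test $1$ have $(\alpha_1,\beta_1)=(1,0)$, and let $r$ tests have rates $(0,1)$.
Let the other $l=m-1-r$ tests have rates $((r+u)/l,\,0)$.
Then $m\bar\delta=1+u$ and $X_1=\Bin(l,(r+u)/l)-r$.
So $2a_1\to f_r(r+u)<0$ as $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weights} (Recovery of Discriminative Power)}
\label{app:weights}

Assume $K\ge1$ and $n\ge4$. Put
\[
z=y-\pi\one,\qquad E=B-\E B,\qquad V=R_1+\nu,\qquad\lambda=R_1/V .
\]
Then $\|z\|^2=N\asymp n$ and $|z_i|\ge\pi_0$.
Also $K=R_0+\lambda R_1$, $\lambda^2V=\lambda R_1\le K$ and $R_1\le\sqrt{KV}$.

\paragraph{U-centering.}
Let $S$ be symmetric and hollow.
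By Eq.~\eqref{eq:U}, $\U(S)$ has zero row sums, and $S-\U(S)$ has off-diagonal entries of the form $b_i+b_l$.
So $\U$ is the Frobenius-orthogonal projection onto the symmetric hollow matrices with zero row sums.
We extend it to all $n\times n$ matrices as this projection.
It annihilates diagonal matrices, antisymmetric matrices, and the matrices $b\one^\top$ and $\one b^\top$.
Taking row sums gives $S\one=((n-2)I+\one\one^\top)b$, so
\begin{equation}\label{eq:Udist}
\|S-\U(S)\|_F^2=2\ip b{S\one}\le\frac{2\|S\one\|^2}{n-2}.
\end{equation}
The hollow part of $zz^\top$ has row sums $-z_i^2$.
Hence $\|\U(zz^\top)-zz^\top\|\le3$.

\paragraph{Signal and noise.}
We have $B=\one(\beta+\pi\delta)^\top+z\delta^\top+E$ and $\|\Pi_g\delta\|^2=R_g$.
Therefore $G_g=R_gzz^\top+W_g$, where
\begin{equation}\label{eq:W}
W_g=R_g\bigl(\U(zz^\top)-zz^\top\bigr)+\U(\Xi_g),\qquad
\Xi_g=z\delta^\top\Pi_gE^\top+E\Pi_g\delta z^\top+E\Pi_gE^\top .
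\end{equation}
For a fixed hollow $S$ and $x\ge1$, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:noise}
|\ip S{\Xi_0}|\le C\|S\|_F(\sqrt{xnK}+x),\qquad
|\ip S{\Xi_1}|\le C\|S\|_F(\sqrt{xnV}+x).
\end{equation}
Indeed, the part linear in $E$ has coefficient norm at most $2\|S\|_F\sqrt{NR_g}$, and Hoeffding applies.
The quadratic part has the hollow matrix $S\otimes\Pi_g$, so it has mean zero.
Hanson--Wright applies to it with $\|\Pi_0\|_F^2=1$ and $\|\Pi_1\|_F^2\le m\le nV$.

For fixed unit vectors $v,v'$ we have $v^\top\U(\Xi_g)v'=\ip{\U(vv'^\top)}{\Xi_g}$ and $\|\U(vv'^\top)\|_F\le1$.
So, with the same probability,
\begin{equation}\label{eq:bilinear}
|v^\top W_0v'|\le C(\sqrt{xnK}+x+K),\qquad
|v^\top W_1v'|\le C(\sqrt{xnV}+x+\sqrt{KV}).
\end{equation}

\paragraph{The good event.}
Let $\eta$ be at most a small constant, with $\eta\ge1/n$ and $\eta^2K\ge6$.
Put $x=\eta^2nK\ge6n$.
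Apply Eq.~\eqref{eq:bilinear}, Hoeffding and Bernstein over a net, the last to the matrix $EE^\top-\E EE^\top$.
Since $9^n\le e^{x/2}$ and $\|\E EE^\top\|\le m/4$, we obtain an event $\G_\eta$ of probability at least $1-Ce^{-x/2}$ on which
\begin{gather*}
\|W_0\|\le C\eta nK,\qquad \|W_1\|\le Cn(\eta\sqrt{KV}+\eta^2K),\\
\|E\Pi_0\|\le C\sqrt x,\qquad\|E\Pi_1\delta\|\le C\sqrt{xR_1},\qquad\|E\|^2\le\tfrac m4+C(\sqrt{mx}+x).
\end{gather*}
Since $\lambda=NR_1/(NR_1+m/4)$, we have $|\hat\lambda-\lambda|\le\|W_1\|/(NV)\le C(\zeta+\zeta^2)$ with $\zeta=\eta\sqrt{K/V}$.
Also $|\hat\lambda-\lambda|\le1$. Hence, on $\G_\eta$,
\begin{equation}\label{eq:lambda}
|\hat\lambda-\lambda|\le\min\{1,C\eta\sqrt{K/V}\},\qquad\hat\lambda\le\min\{1,C\sqrt{K/V}\}.
\end{equation}
With $\hat K=R_0+\hat\lambda R_1$ and $W=W_0+\hat\lambda W_1$, it follows that
\begin{equation}\label{eq:spike}
G=\hat Kzz^\top+W,\qquad\hat K=(1+O(\eta))K,\qquad\|W\|\le C\eta nK,\qquad W\one=0 .
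\end{equation}

\begin{lemma}[The Split]\label{lem:split}
Let $\gamma=\pi_0KN/8$ and $b=\#\{i:|(Wz)_i|\ge\gamma\}$.
On $\G_\eta$ we have $b\le C\eta^2n$, and $\hat y$ differs from $y$ or from $\one-y$ in at most $2b$ places.
\end{lemma}

\begin{proof}
First, $b\le\|W\|^2N/\gamma^2\le C\eta^2n$.
By Davis--Kahan, $u$ is within $C\eta$ of $\pm z/\sqrt N$.
Replacing $(y,z)$ by $(\one-y,-z)$ does not change Eq.~\eqref{eq:spike} or $b$, so assume the sign is $+$.
Let $\hat y^{t}$ be the $t$-th iterate and let $e_t=\|\hat y^{t}-y\|^2$.
Since $|z_i|\ge\pi_0$, we have $e_0\le C\eta^2n$. Next,
\[
G\hat y^{t}=\hat K\ip z{\hat y^{t}}z+Wz+W(\hat y^{t}-y).
\]
If $e_t\le N/2$, then $\ip z{\hat y^{t}}\ge N/2$.
Each entry of the first term then has the sign of $z_i$ and size at least $2\gamma$.
An error at $i$ requires one of the other two terms to have size at least $\gamma$ there.
So $e_{t+1}\le b+\|W\|^2e_t/\gamma^2\le b+e_t/2$.
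For small $\eta$, induction gives $e_t\le N/2$ and $e_t\le2b+2^{-t}n$ for all $t$.
The last iterate has $2^{-t}n<1$.
Step~3 at most replaces it by its complement.
\end{proof}

Let $\tilde y$ be whichever of $\hat y$ and $\one-\hat y$ is closer to $y$.
Put $\sigma=1$ in the first case and $\sigma=-1$ in the second.
Write $\tilde z=\sigma\hat z$, $\tilde Z=\sigma Z$ and $\tilde s=\sigma s=G\tilde y$.

\begin{lemma}[Shrunken Gaps]\label{lem:shrink}
On $\G_\eta$, let $\|h\|^2\le(1+O(\eta))/N$ and $\lambda'\in\{\lambda,\hat\lambda\}$.
Then $g=(\Pi_0+\lambda'\Pi_1)(\delta+E^\top h)$ satisfies $\ip g\delta=(1+O(\eta))K$ and $\|g\|^2\le(1+O(\eta))K$.
\end{lemma}

\begin{proof}
On $\G_\eta$ we have $\|\Pi_0E^\top h\|\le C\eta\sqrt K$ and $|h^\top E\Pi_1\delta|\le C\eta\sqrt{KR_1}$.
With Eq.~\eqref{eq:lambda}, this gives the first claim and $\|\Pi_0g\|^2\le R_0+C\eta K$.
The bound on $\|E\|$ gives $\|E^\top h\|^2\le(1+C\eta)\nu+C\eta\sqrt{\nu K}+C\eta^2K$. Thus
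\[
\|\Pi_1g\|^2\le\lambda'^2\bigl[(1+C\eta)V+C\eta\sqrt{KV}+C\eta^2K\bigr].
\]
By Eq.~\eqref{eq:lambda}, $\lambda'^2V\le\lambda R_1+C\eta K$ and $\lambda'^2\sqrt{KV}\le CK$.
So $\|\Pi_1g\|^2\le\lambda R_1+C\eta K$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
On $\G_\eta$, Lemma~\ref{lem:split} gives $\|\tilde z-z\|\le C\eta\sqrt n$.
Apply Lemma~\ref{lem:shrink} with $h=\tilde z/\ip{\tilde z}z$ and $\lambda'=\hat\lambda$.
Since $B^\top h=\delta+E^\top h$, we have $\sigma\hat w=(1+O(\eta))g$. Therefore
\[
R(\hat w)\;\ge\;2\ip{\sigma\hat w}\delta-\|\hat w\|^2\;=\;\|\delta\|^2-\|\sigma\hat w-\delta\|^2\;\ge\;(1-C\eta)K .
\]
Take $\eta$ to be a small multiple of $\varepsilon$.
The claim about $\sigma$ follows from Eq.~\eqref{eq:sigma} below.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:topk} (Pass@$k$ Bound)}
\label{app:topk}

Let Assumption~\ref{asm} hold and fix a constant $\Gamma\ge k$.
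Call an event \emph{typical} if it fails with probability at most $n^{O(1)}e^{-2\Gamma K}=e^{-(2-o(1))\Gamma K}$.
This property survives union bounds over $n^{O(1)}$ events with uniform constants.
Take $\eta^2=6/K+4\Gamma/n$.
Then $\eta\to0$ and $\G_\eta$ is typical.
Equations~\eqref{eq:bilinear} and~\eqref{eq:lambda}, the former with $x=2\Gamma K$, show that for fixed unit vectors $v,v'$ it is typical that
\begin{equation}\label{eq:typ}
|v^\top Wv'|\le CK\sqrt n,\qquad|(\hat\lambda-\lambda)\,v^\top W_1v'|\le C(\eta K\sqrt n+K)=o(K\sqrt n).
\end{equation}

\paragraph{Typically $\|\tilde y-y\|^2=O(1)$.}
Suppose $b\ge b_0$ in Lemma~\ref{lem:split}.
Then some unit vector $v$ with $b_0$ entries equal to $\pm b_0^{-1/2}$ has
$v^\top Wz/\sqrt N\ge\gamma\sqrt{b_0/N}\ge cK\sqrt{b_0n}$.
For a large constant $b_0$, this violates Eq.~\eqref{eq:typ}.
There are at most $(2n)^{b_0}$ such vectors, so typically $b<b_0$.

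\medskip
Let $F_a$ be the event that some $a$ incorrect codes each score at least as high under $\tilde s$ as every correct code.
The event $F_0$ always holds.

\begin{lemma}[Joint Tail]\label{lem:joint}
Let $L\to\infty$ with $L\le\Gamma K$.
There is an event $\G$ with $\Pr(\G^c)\le e^{-(2-o(1))L}$ such that, for $0\le a\le k$ and $t\in\R\cup\{\infty\}$,
\[
\Pr(\G\cap F_a\cap\{\tilde Z\le t\})\le
\exp\Bigl(-(2-o(1))aK-2\bigl[(1-C/n)\sqrt\Omega-t-n^{-1/4}\sqrt L\,\bigr]_+^2\Bigr),
\]
provided that $\bar\delta\ge0$ or $t=\infty$.
\end{lemma}

\begin{proof}
Let $T$ be a set of $a$ incorrect codes, and let $z'$ be $z$ with its entries in $T$ set to zero. Define
\[
M=\Pi_0+\lambda\Pi_1,\qquad g_T=M\Bigl(\delta+\frac{E^\top z'}{\|z'\|^2}\Bigr),\qquad Y_T=\frac{z'^\top E\one}{\sqrt{Nm}} .
\]
Both $g_T$ and $Y_T$ depend only on the rows outside $T$.
By Lemma~\ref{lem:shrink}, $\|g_T\|^2\le(1+o(1))K$ on $\G_\eta$.
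The statements below hold simultaneously for all $T$ and for all values of $\tilde y$ within $O(1)$ errors of $y$, because there are only $n^{O(1)}$ choices.
All $o(\cdot)$ bounds are deterministic.

\textbf{Step I: Decoupling the scores.}
Let $a\ge1$, $v'=\one_T/a$ and $v=v'-y/n^+$, so that $\ip vz=-1$ and $\|v\|\le2$.
Put $\Xi=\Xi_0+\lambda\Xi_1$.
By Eqs.~\eqref{eq:spike}, \eqref{eq:typ} and~\eqref{eq:W}, typically
\[
v^\top\tilde s=-\hat K\ip z{\tilde y}+v^\top Wz+v^\top W(\tilde y-y)=-KN+\ip{\U(vz^\top)}\Xi+o(nK).
\]
The matrix $S=\frac12(v'z'^\top+z'v'^\top)$ is symmetric and hollow, and $\|S\one\|=O(\sqrt n)$.
Also
\[
\|vz^\top-v'z'^\top\|_F\le\|v-v'\|\,\|z\|+\|v'\|\,\|z-z'\|\le2 .
\]
So Eq.~\eqref{eq:Udist} gives $\|\U(vz^\top)-S\|_F=O(1)$.
By Eq.~\eqref{eq:noise}, replacing $\U(vz^\top)$ by $S$ typically costs $O(K\sqrt n)$. Finally,
\[
\ip S\Xi=v'^\top\Xi z'=-\pi\,z'^\top EM\delta+\|z'\|^2\,v'^\top Eg_T .
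\]
Since $\|M\delta\|^2\le K$, the first term is typically $O(K\sqrt n)$ by Hoeffding.
If $T$ witnesses $F_a$, then $v^\top\tilde s\ge0$, and therefore
\begin{equation}\label{eq:witness}
v'^\top Eg_T\ge(1-o(1))K .
\end{equation}

\textbf{Step II: Decoupling the orientation.}
Let $\tilde u=\tilde z/\|\tilde z\|$.
Then $\tilde Z=\ip{\tilde u}z\sqrt m\,\bar\delta+\tilde u^\top E\one/\sqrt m$.
The vector $\tilde u$ is within $O(n^{-1/2})$ of both $z/\sqrt N$ and $z'/\sqrt N$.
The first fact gives $\ip{\tilde u}z\ge(1-C/n)\sqrt N$.
By the second fact and Hoeffding, the noise term is within $n^{-1/4}\sqrt L$ of $Y_T$, except with probability $n^{O(1)}e^{-c\sqrt nL}\le e^{-2L}$.
So, for $\bar\delta\ge0$,
\begin{equation}\label{eq:orient}
\tilde Z\ge(1-C/n)\sqrt\Omega+Y_T-n^{-1/4}\sqrt L .
\end{equation}
Let $\G$ be the intersection of all the events used so far.

\textbf{Step III: Combining.}
Fix $T$ and condition on the rows outside $T$.
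If $\|g_T\|^2\le(1+o(1))K$, Hoeffding bounds the conditional probability of Eq.~\eqref{eq:witness} by $e^{-(2-o(1))aK}$.
Also $\Pr(Y_T\le-r)\le e^{-2r_+^2}$ for every $r$.
Multiply these bounds, use Eq.~\eqref{eq:orient}, and sum over the at most $n^a=e^{o(aK)}$ sets $T$.
For $a=0$, only $T=\emptyset$ and the second bound are needed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:topk}]
Since $Z\ge0$, the event $\sigma=-1$ implies $\tilde Z\le0$.
Let $\bar\delta>0$, $L\to\infty$ and $L\le\min\{\Gamma K,\Omega\}$.
Lemma~\ref{lem:joint} with $a=0$ and $t=0$ gives
\begin{equation}\label{eq:sigma}
\Pr(\sigma=-1)\le e^{-(2-o(1))L}.
\end{equation}
USC-T can fail only if $\sigma=-1$ or $F_k$ holds.
Take $L=\min\{kK,\Omega\}$ and apply the lemma with $a=k$ and $t=\infty$. This proves (a).
The list in (b) contains $\lfloor k/2\rfloor$ top codes under $\tilde s$, whatever the value of $\sigma$.
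It can fail only on $F_{\lfloor k/2\rfloor}$, and the lemma applies with $L=kK$ and $t=\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimax} (Upper Bound)}
\label{app:hedge}

Put $\omega=\sqrt{\ul\Omega}$.
Let $\zeta_k=0$ if $k$ is odd or $\omega=0$, and let $\zeta_k=\min\{\omega,\ul K/(4\omega)\}$ otherwise.
Then Eq.~\eqref{eq:H} reads
\begin{equation}\label{eq:J}
H_k=\min\{k\ul K,J_k\},\qquad J_k=\lfloor k/2\rfloor\ul K+(\omega-\zeta_k)^2 .
\end{equation}

\paragraph{The list fits.}
Clearly $a(x)\le k$.
Suppose $a(x)+a(-x)>k$.
Then there are integers $i,i'\ge0$ with $i+i'=k-1$ and
\[
i\ul K+(\omega-x)_+^2<J_k,\qquad i'\ul K+(\omega+x)_+^2<J_k .
\]
By symmetry, assume $i\ge i'$.
The function $f(x)=(\omega-x)_+^2+(\omega+x)_+^2$ is even and convex.
Adding the two inequalities gives $(k-1)\ul K+f(x)<2J_k$.
For odd $k$, this contradicts $f(x)\ge f(0)=2\omega^2$.
For even $k$ we have $i\ge k/2$, so the first inequality forces $\zeta_k<\omega$ and $x>\zeta_k$.
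Then $4\omega\zeta_k=\ul K$ and $f(x)\ge f(\zeta_k)=2(\omega-\zeta_k)^2+\ul K$, again a contradiction.

\paragraph{The failure probability.}
By Eq.~\eqref{eq:K}, $K$ is non-decreasing in each of $\|\delta\|^2$, $R_0$ and $N$ when the other two are fixed.
So every instance in $\Theta$ has $K\ge\ul K$ and $\Omega\ge\ul\Omega$.
We have $H_k\ge\min\{\ul K,\ul\Omega\}$ and $\ul\Omega\le n\ul K$, so $\omega/n=o(\sqrt{H_k})$.
The hypotheses of (a) give $H_k\to\infty$.

Whatever the value of $\sigma$, the list contains $a(\tilde Z)$ top codes under $\tilde s$.
A failure therefore lies in $F_a\cap\{a(\tilde Z)=a\}$ for some $0\le a\le k$.
Apply Lemma~\ref{lem:joint} with $L=H_k$.
If $a\ul K\ge H_k$, take $t=\infty$.
Otherwise $a(\tilde Z)=a$ implies $\tilde Z\le t:=\omega-\sqrt{H_k-a\ul K}$.
In both cases the bound is at most $e^{-(2-o(1))H_k}$.
Summing over $a$ and adding $\Pr(\G^c)$ proves the upper bound along any sequence of instances in $\Theta$, and hence uniformly. \qed

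\subsection{Proof of Theorem~\ref{thm:minimax} (Lower Bounds)}
\label{app:lower}

In this subsection, $N,\nu,R_0,R_1,\lambda,K,\Omega$ take their values at $\pi=\pi_0$, $\|\delta\|^2=\ul R$ and $\bar\delta=\ul\delta$.
Thus $\ln n\ll K\le\ul R\ll m$ and $\omega=\sqrt{Nm}\,\ul\delta$.
It suffices to argue along subsequences, so assume that $R_1/\nu$ is bounded or tends to infinity.
Fix $\varepsilon\in(0,1)$.
The constants $c,C$ may depend on $\varepsilon$, but those in $O(\varepsilon)$ do not.
A selector's own randomness has the same law under every measure below.

\paragraph{The reference law.}
Split the codes into groups $I_1$ and $I_2$, of sizes $n_1=\lceil\pi_0n\rceil+k$ and $n_2=n-n_1$.
For large $n$, deleting up to $k$ codes from either group leaves an admissible set of correct codes.
Put $\gamma_1=1-\pi_0$ and $\gamma_2=\pi_0$, so that $n_g\gamma_g\sim N$.
For $0\le t\le2\sqrt{K/m}$, define mean vectors
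\[
p_1=(\tfrac12+\gamma_1t)\one+\xi_1,\qquad p_2=(\tfrac12-\gamma_2t)\one+\xi_2,\qquad\xi=\xi_1-\xi_2 .
\]
We use one of two priors.
\begin{itemize}
\item \emph{Fixed prior}, if $R_1/\nu\to\infty$ or $R_1=0$. Take $\xi_2=0$. Let $\xi_1$ have entries of equal size and alternating sign, with one zero if $m$ is odd, so that $\ip{\xi_1}\one=0$ and $\|\xi_1\|^2=R_1$.
\item \emph{Gaussian prior}, otherwise. Put $\tau^2=(1+\varepsilon)R_1/m$ and $\tau_g^2=\gamma_g\tau^2$. The $\xi_{gj}$ are independent $\mathcal N(0,\tau_g^2)$ variables conditioned on $|\xi_{gj}|\le(\ul R/m)^{1/4}$. Here $N\tau^2=O(1)$.
\end{itemize}
Under the law $Q$, draw $(\xi_1,\xi_2)$ from the prior, and then draw independent entries so that rows in $I_g$ have mean $p_g$.
All Bernoulli means in this subsection are $\frac12+o(1)$, uniformly.

\begin{lemma}[What the Data Reveal]\label{lem:prior}
Let $X$ consist of a fixed set of all but at most $k$ rows.
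Put $\hat p_g=\E_Q[p_g\mid X]$ and $\hat\delta=\hat p_1-\hat p_2$.
Then always $\Var_Q(p_{gj}\mid X)\le v:=C\sqrt{K/(nm)}$.
Moreover, with $Q$-probability at least $1-Ce^{-cK}$,
\begin{equation}\label{eq:priorgood}
\|\Pi_1\xi\|^2\ge R_1,\qquad\sqrt{Nm}\,|\bar\xi|\le\varepsilon\sqrt K,\qquad\|\hat\delta\|^2\le mt^2+\lambda R_1+O(\varepsilon)K,
\end{equation}
where $\bar\xi$ is the average entry of $\xi$.
\end{lemma}

\begin{proof}
For the fixed prior, the posterior variances vanish and $\|\hat\delta\|^2=mt^2+R_1=mt^2+\lambda R_1+o(K)$.
Now consider the Gaussian prior.

The truncation level divided by $\tau$ tends to infinity.
So the $\xi_j$ are independent and centered, with variance $(1-o(1))\tau^2$ and sub-Gaussian norm $O(\tau)$.
With probability at least $1-Ce^{-cm}$, we have $\|\xi\|^2\ge(1-\varepsilon/8)m\tau^2$ and $m\bar\xi^2\le\varepsilon m\tau^2/8$.
This gives the first inequality.
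The second holds with probability at least $1-2e^{-cK}$, because $\sqrt{Nm}\,\bar\xi$ has sub-Gaussian norm $O(\sqrt N\tau)=O(1)$.

Let $X$ contain $n'\sim n_g$ rows of $I_g$, of which $U$ pass test $j$.
The posterior of $p=p_{gj}$ depends only on $U$.
Its negative log-density has second derivative
\[
\tau_g^{-2}+\frac U{p^2}+\frac{n'-U}{(1-p)^2}\ge(1-o(1))(\tau_g^{-2}+4n_g),
\]
even for real $U\in[0,n']$.
By Brascamp--Lieb, the posterior variance is at most $(1+o(1))v_g$, where $v_g=\tau_g^2/(1+4n_g\tau_g^2)$.
The posterior mean has derivative $\Cov(p,\logit p\mid U)$ in $U$, so it is $(4+o(1))v_g$-Lipschitz.
The count $U$ has variance at most $\frac{n_g}4(1+4n_g\tau_g^2)$, and the squared sub-Gaussian norm of $U-\E U$ is at most a constant times this bound.
Hence $\hat p_{gj}-\E\hat p_{gj}$ has variance at most $(1+o(1))d_g$ and squared sub-Gaussian norm $O(d_g)$, where
\[
d_g=\frac{4n_g\tau_g^4}{1+4n_g\tau_g^2},\qquad
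m(d_1+d_2)\sim\frac{(m\tau^2)^2}{\nu+m\tau^2}\le(1+\varepsilon)^2\lambda R_1 .
\]
In particular $v_g^2\le d_g/(4n_g)\le CK/(nm)$, which is the variance claim.
The $\hat\delta_j$ are independent, with mean $t$ and sub-Gaussian norm $O(\sqrt{K/m})$.
Bernstein now gives the third inequality with probability at least $1-2e^{-cm}$.
Since $K=o(m)$, the lemma follows.
\end{proof}

\paragraph{Proof of part (b).}
Take $t=\ul\delta+\varepsilon\sqrt{K/(Nm)}$ and $X=B$, and declare $I_1$ correct.
Then $\delta=t\one+\xi$ and $mt^2=R_0+o(K)$.
On the event~\eqref{eq:priorgood}, the instance lies in $\Theta$ and $\|\hat\delta\|^2\le(1+O(\varepsilon))K$.
Given $B$, the coordinates of $\delta-\hat\delta$ are independent, centered and bounded.
So, for any unit vector $w(B)$, we have $\E_Q\ip w{\delta-\hat\delta}^2=O(1)$.
With $Q$-probability tending to one, the instance therefore lies in $\Theta$ and $R(w)\le(1+O(\varepsilon))K$.
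As $Q$ is a mixture of instances and $\varepsilon$ is arbitrary, (b) follows. \qed

\medskip
For part (a), fix a selector and a number $\zeta\in[0,\omega]$, and take $t=\zeta/\sqrt{Nm}$.
Some $k$-set $T$ is the output with $Q$-probability at least $n^{-k}$.
Put $a_g=|T\cap I_g|$, $\omega_1=\omega-\zeta$ and $\omega_2=\omega+\zeta$.

\begin{lemma}[Making the List Wrong]\label{lem:com}
Let $g\in\{1,2\}$ and suppose $\omega_g^2=O(K)$.
Then, for large $n$,
\[
\sup_\Theta(1-\passk)\ge\exp\bigl(-2(\omega_g^2+a_gK)-O(\varepsilon)K\bigr).
\]
\end{lemma}

\begin{proof}
Let $g'$ be the other index, and let $\iota=1$ if $g=1$ and $\iota=-1$ if $g=2$.
Put $T_g=T\cap I_g$.
Let $X$ be the rows outside $T_g$, and let $F$ be the event that the output is $T$.

\textbf{Step I: An intermediate law.}
Under $Q'$, draw $(\xi_1,\xi_2,X)$ as under $Q$.
Then draw independent entries so that each row in $T_g$ has mean $p_{g'}+\iota\hat\delta$.
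Given $X$, the columns of the block $T_g$ are independent under both laws.
Under either law, column $j$ is a mixture of i.i.d.\ Bernoulli vectors, and the mixing variable has mean $\hat p_{gj}$ and variance at most $v$.
The probability of a pattern is a polynomial of degree at most $k$ in this variable, and it is at least $3^{-k}$.
By Taylor's formula, the two laws assign it probabilities that differ by $O(v)$.
So the likelihood ratio of the two marginal laws of $B$ has second moment at most $(1+Cv^2)^m\le e^{CK/n}$ under $Q'$.
By Cauchy--Schwarz,
\[
Q'(F)\ge n^{-2k}e^{-CK/n}=e^{-o(K)} .
\]

\textbf{Step II: The alternative.}
Put $h=(\omega_g+\varepsilon\sqrt K)/\sqrt{Nm}$.
Under $P$, draw $(\xi_1,\xi_2)$ from the prior.
Then draw $B$ from the instance with correct set $I_g\setminus T$ and rates
\[
\alpha=p_g+\gamma_gh\one,\qquad\beta=p_{g'}-\gamma_{g'}h\one .
\]
Here $\delta=(\ul\delta+\varepsilon\sqrt{K/(Nm)})\one+\iota\xi$.
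So the instance lies in $\Theta$ on the event~\eqref{eq:priorgood}.
The list $T$ contains no correct code.

\textbf{Step III: The cost.}
For $p,p'=\frac12+o(1)$, the log-likelihood ratio of $\mathrm{Ber}(p)$ to $\mathrm{Ber}(p')$ has mean $(2+o(1))(p-p')^2$ under $\mathrm{Ber}(p)$.
Its range has length at most $5|p-p'|$.
Write $\ln(dQ'/dP)=\Lambda_1+\Lambda_2$.
Here $\Lambda_1$ comes from $X$ given $(\xi_1,\xi_2)$, and $\Lambda_2$ comes from the block $T_g$ given $(\xi_1,\xi_2,X)$.
Each is a sum of conditionally independent terms.
For $\Lambda_1$, the squared differences of means add up to
\[
(1+o(1))\,mh^2(n_1\gamma_1^2+n_2\gamma_2^2)=(1+o(1))Nmh^2\le\omega_g^2+O(\varepsilon)K .
\]
For $\Lambda_2$, on the event~\eqref{eq:priorgood}, they add up to
\[
a_g\|\iota\hat\delta+\gamma_{g'}h\one\|^2\le a_gK+O(\varepsilon)K,
\]
because $mt^2\le R_0$ and $mh^2=O(K/n)$.
On that event, Hoeffding shows that each $\Lambda_i$ exceeds its conditional mean by $\varepsilon K$ with probability at most $e^{-cK}$.
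The event~\eqref{eq:priorgood} has the same probability under $Q'$ as under $Q$.
So, with $Q'$-probability at least $e^{-o(K)}-Ce^{-cK}=e^{-o(K)}$, the event $F$ holds, the instance lies in $\Theta$, and $\Lambda_1+\Lambda_2\le2(\omega_g^2+a_gK)+O(\varepsilon)K$.
Apply Eq.~\eqref{eq:com}, and note that $P$ is a mixture of instances.
\end{proof}

\paragraph{Proof of part (a) when $H_k\ge K$.}
This case includes every $k\ge2$.
It suffices to choose $\zeta$ so that some $g$ has $\omega_g^2+a_gK\le H_k$.
Lemma~\ref{lem:com} then applies, and we let $\varepsilon\to0$.

If $H_k=kK$, take $\zeta=\omega$ and $g=1$.
Otherwise $H_k=J_k$ by Eq.~\eqref{eq:J}, and we take $\zeta=\zeta_k$.
If $a_1\le\lfloor k/2\rfloor$, then $g=1$ works.
If not, take $g=2$.
For odd $k$ we have $a_2\le\lfloor k/2\rfloor$ and $\omega_2=\omega_1$.
For even $k$ we have $a_2\le k/2-1$ and $\omega_2^2=\omega_1^2+4\omega\zeta_k\le\omega_1^2+K$.
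In both cases $\omega_2^2+a_2K\le J_k$.

\paragraph{Proof of part (a) when $k=1$ and $H_1=\Omega<K$.}
Use the fixed prior with $t=0$, whatever the value of $R_1/\nu$.
Under $Q$, the output lies in some group $I_{g'}$ with probability at least $\frac12$.
Let $P$ be the instance in which the other group $I_g$ is correct, with $\alpha=p_g+\gamma_g\ul\delta\one$ and $\beta=p_{g'}-\gamma_{g'}\ul\delta\one$.
It lies in $\Theta$.
As in Step~III, $\ln(dQ/dP)$ has mean $(2+o(1))\Omega$ and variance $O(\Omega)$ under $Q$.
By Chebyshev's inequality and Eq.~\eqref{eq:com}, the selector fails under $P$ with probability at least $\frac14\exp(-(2+o(1))\Omega-C\sqrt\Omega)$.
This covers both $\Omega\to\infty$ and bounded $\Omega$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle} (Matching the Oracle)}
\label{app:oracle}

The hypotheses give $K\sim\|\delta\|^2$, $m/n=o(K)$ and $D\asymp K$.
Put $\ell=\varphi(\alpha)-\varphi(\beta)$.
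Since $\varphi$ is Lipschitz, $\|\ell\|=O(\sqrt K)$.
The log-likelihood ratio of ``correct'' to ``incorrect'' at a row $B_i$ is $\Lambda_i=D+\ip\ell{B_i-\alpha}$.

\paragraph{Upper bound.}
Choose $\Gamma$ with $2\Gamma K\ge kD$.
By Eq.~\eqref{eq:sigma} with $L=kD/2$, we may assume $\sigma=1$.
Then typically $\hat y$ has $O(1)$ errors.

Let $T$ be a set of $k$ incorrect codes.
Let $\alpha'$ be the mean of the correct rows, and let $\beta'$ be the mean of the incorrect rows outside $T$.
Put $\ell'=\varphi(\alpha')-\varphi(\beta')$.
Each coordinate of $\hat\ell-\ell'$ is $O(1/n)$, so $\|\hat\ell-\ell'\|_1=o(K)$.
On $\G_\eta$ we have $\|E\|^2=o(nK)$.
Hence $\|\alpha'-\alpha\|$, $\|\beta'-\beta\|$ and $\|\ell'-\ell\|$ are all $o(\sqrt K)$.
For $i\in T$ we have $B_i-\alpha=E_i-\delta$, and $E_i$ is independent of $\ell'$.
By Hoeffding and Cauchy--Schwarz, typically $|\ip{\ell'-\ell}{B_i-\alpha}|\le C\sqrt K\|\ell'-\ell\|=o(K)$.

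If USC-L outputs $T$, then $\ip{\hat\ell}{B_i-\alpha'}\ge0$ for all $i\in T$.
By the estimates above, $\Lambda_i\ge D-o(K)$ for all $i\in T$.
These $k$ events are independent.
Each has probability at most $e^{-D+o(K)}$, because $\E e^{\Lambda_i}=1$ for an incorrect code.
A union bound over the at most $n^k$ sets $T$ completes the argument.

\paragraph{Lower bound.}
Let $Q$ be the law of $B$ for some labels with $n^+=\lfloor n/2\rfloor$.
Some $k$-set $T$ is the output with $Q$-probability at least $n^{-k}$.
Let $P$ be the law obtained by making every code in $T$ incorrect.
Then $\ln(dQ/dP)$ is a sum of at most $k$ of the $\Lambda_i$, each with $Q$-mean $D$.
By Hoeffding, it exceeds $kD+\varepsilon K$ with $Q$-probability at most $e^{-c\varepsilon^2K}=o(n^{-k})$.
By Eq.~\eqref{eq:com}, the selector fails under $P$ with probability at least $\frac12n^{-k}e^{-kD-\varepsilon K}$.
Let $\varepsilon\to0$. \qed

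\end{document}
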